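# The Optimal Distortion of the Log-Determinant Coding Length for Wide and Tall Data Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ma, Derksen, Hong, and Wright proposed the function $L(W)=\frac{m+n}{2}\log\det(I+\frac{n}{m\varepsilon^2}WW^T)$ as a tight bound on the length needed to encode $m$ vectors in $\mathbb R^n$ with mean squared error $\varepsilon^2$. We determine how far this bound can be improved. If one of $m,n$ is at least four times the other, then encoding every $W$ with error $\delta\varepsilon^2$ requires a worst-case excess over $L(W)$ of exactly $\frac{mn}{2}\log^+(\delta_{m,n}/\delta)+O(\log mn)$. The constant $\delta_{m,n}$ is given by the volume of a Grassmannian. As $m,n\to\infty$ with $n/m\to\beta$, it tends to $\sqrt e\,\beta^{\beta/2}(1+\beta)^{-(1+\beta)^2/(2\beta)}$. The lower bound holds for matrices of every shape and for randomized codes. For every shape, it is attained when $\delta$ lies outside a fixed multiplicative range around this constant. We also prove that the bound is not attained at the critical distortion for large matrices of aspect ratio at most $7/3$. For aspect ratio at least four, the same limiting constant governs the coding length of segmented data, with a larger error term.

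**Index Terms**—Lossy coding, coding length, rate distortion, data segmentation, Grassmann manifold, covering of ellipsoids, random matrices.

## 1 Introduction

Many methods for analyzing multivariate data judge a model by how well it compresses the data. Real-valued data can only be compressed approximately, so these methods need a formula for the cost of storing a finite sample to a given accuracy. For $W=(w_1,\dots,w_m)\in\mathbb R^{n\times m}$ and a mean squared error $\varepsilon^2$, Ma, Derksen, Hong, and Wright [1] proposed

$$L(W)\doteq\frac{m+n}{2}\ln\det\Big(I+\frac{n}{m\varepsilon^2}WW^T\Big). \tag{1}$$

(We measure lengths in nats, so that a bit counts as $\ln2$.) They segment data by merging small groups, and it therefore matters that (1) be accurate for every $m$. The formula and its per-sample version have since been used in motion segmentation [2] and representation learning [3], [4].

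This raises three questions. Is there a decodable code of length about $L(W)$ for every $W$? Could a code of that length achieve a smaller error? If so, what is the smallest?

Appendix A of [1] supports (1) by quantizing a singular value decomposition, charging $\frac12\ln(1+b^2/\varepsilon'^2)$ for a number $b$ stored with precision $\varepsilon'$. These charges violate Kraft's inequality, and the precisions depend on singular values that are not transmitted. No converse is given for finite samples. Two other lines of work come close to our questions:

- Rate-distortion theory gives average lengths for a specified source [5]. This includes finite-blocklength results at low distortion [6] and recent results for Gaussian mixtures [7], [8]. Kontoyiannis and Zhang [9] relate the lengths of lossy codes to the measures of distortion balls. These results do not identify the best code relative to (1).
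- Covering numbers give worst-case lengths for a fixed set of matrices. The bounds for low-rank matrices [10] and Schatten balls [11] lose constant factors, which is too much for our purpose. For a single ellipsoid, the leading term is known [12], [13].

To our knowledge, the optimal constant in (1) has not been determined when the dimension is comparable to the number of samples.

### 1.1 Contributions of This Paper

1. We show that, for all $m$ and $n$, a prefix code of length $L(W)+O(\ln mn)$ achieves the error $\varepsilon^2$ on every $W$.
2. When $\max(m,n)\ge4\min(m,n)$, we find the whole tradeoff between distortion and length in excess of $L(W)$, to within $O(\ln mn)$ nats for the entire matrix. This gives the best constant inside the determinant in (1).
3. For the remaining shapes, we determine the tradeoff outside a bounded range of distortions, and we locate the best constant within a factor of $1.7$. We prove that the formula for the constant fails for large matrices of aspect ratio at most $7/3$.
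4. For aspect ratio at least four, we extend the tradeoff to the segmented coding length of [1], with error $O(\min(m,kn)\ln mn)$ for $k$ groups.

### 1.2 Organization of This Paper

Section 2 states the results. Section 3 proves the lower bound, and Section 4 constructs matching codes. Section 5 treats nearly square matrices, and Section 6 treats segmented data. Appendix A proves an elementary inequality used in Section 4.

## 2 Basic Ideas and Main Results

Throughout, $N\doteq mn\ge2$, $\beta\doteq n/m$, $\ln^+t\doteq\max(\ln t,0)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The letter $C$ and the constants in $O(\cdot)$ are absolute.

### 2.1 Excess Length of a Lossy Code

A *code* maps each $W\in\mathbb R^{n\times m}$ to a word in a prefix-free set of binary strings, and each word to a reconstruction $\hat W$. Let $\ell(W)$ be the length of the word. The code has *distortion factor* $\delta$ if

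$$\tfrac1m\|W-\hat W\|^2\le\delta\varepsilon^2\quad\text{for every }W.$$

A *randomized code* is drawn independently of $W$ and is known to both encoder and decoder. For such a code, we replace the length and the squared error by their expectations. This includes dithered quantization.

The *excess* of a code is $\sup_W[\ell(W)-L(W)]$. Let $\Delta_{m,n}(\delta)$ be the infimum of the excess over codes with distortion factor $\delta$. We prove our lower bounds for randomized codes and our upper bounds with deterministic codes, so Theorems 1–3 hold for either class.

### 2.2 The Optimal Distortion

Define

$$Z_{m,n}\doteq\pi^{N/2}\prod_{i=1}^n\frac{\Gamma(i/2)}{\Gamma((m+i)/2)},\qquad \delta_{m,n}\doteq\frac{m}{2\pi e}Z_{m,n}^{2/N}, \tag{2}$$

and

$$\delta_*(\beta)\doteq\sqrt e\;\beta^{\beta/2}(1+\beta)^{-(1+\beta)^2/(2\beta)}.$$

The function $\delta_*$ decreases from $\delta_*(0+)=1$. We will see that

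$$\frac N2\ln\frac{\delta_{m,n}}{\delta_*(\beta)}=O\big(\min(m,n)\ln N\big). \tag{3}$$

**Theorem 1.** *For all $m,n$ and all $\delta>0$,*

$$\Delta_{m,n}(\delta)\ge\frac N2\ln^+\frac{\delta_{m,n}}{\delta}. \tag{4}$$

*The matching bound*

$$\Delta_{m,n}(\delta)\le\frac N2\ln^+\frac{\delta_{m,n}}{\delta}+C\ln N \tag{5}$$

*holds under any one of the following conditions:*

*(a) $\max(m,n)\ge4\min(m,n)$;*

*(b) $\delta\le\delta_*(\beta)/5$;*

*(c) $\delta\ge1.7\,\delta_*(\beta)$.*

*Moreover, $\Delta_{m,n}(\delta)\le C\ln N$ in case (c) and whenever $\delta\ge1$.*

The idea is that $e^{-L(W)}$ equals the probability that a certain random ellipsoid contains $W$. The expected volume of this ellipsoid gives the lower bound, and the expected cost of covering it gives the upper bound. The two can differ because of axes shorter than the allowed error. The main work is to show that ellipsoids with some long and some short axes contribute little.

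The next theorem shows that some condition is needed for (5).

**Theorem 2.** *For each $\beta_0\in[3/7,7/3]$, there is $\eta>0$ such that*

$$\Delta_{m,n}\big(\delta_*(\beta_0)+\eta\big)\ge\eta N$$

*whenever $n\ge1/\eta$ and $|n/m-\beta_0|\le\eta$.*

Now let $1\le k\le m$. The objective of [1], minimized over partitions of the columns into at most $k$ groups $W_i$ of sizes $m_i$, is

$$L_k^s(W)\doteq\min\sum_i\big[L(W_i)+m_i\ln(m/m_i)\big].$$

Define $\Delta^k_{m,n}$ as before, with $L_k^s$ in place of $L$.

**Theorem 3.** *If $\max(m,n)\ge4\min(m,n)$, then, for all $\delta>0$,*

$$\Delta^k_{m,n}(\delta)=\frac N2\ln^+\frac{\delta_*(\beta)}{\delta}+O\big(\min(m,kn)\ln N\big).$$

Even with no limit on the number of groups, the error term is $o(N)$ when $n/\ln N\to\infty$.

### 2.3 Calibrating the Coding Length

Suppose that condition (a) holds, and apply Theorem 1 with $\varepsilon^2/\delta_{m,n}$ in place of $\varepsilon^2$. Then every $W$ can be stored with mean squared error $\varepsilon^2$ in $L_*(W)+O(\ln N)$ nats, where

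$$L_*(W)\doteq\frac{m+n}{2}\ln\det\Big(I+\delta_{m,n}\frac{n}{m\varepsilon^2}WW^T\Big).$$

Multiplying $\delta_{m,n}$ in this formula by any $\theta<1$ forces an excess of at least $\frac N2\ln(1/\theta)$. Table 1 gives some limiting values.

**TABLE 1. The Optimal Distortion Factor for Large Matrices**

| $n/m$ | $1/100$ | $1/20$ | $1/4$ | $4$ | $20$ |
|---|---|---|---|---|---|
| $\delta_*$ | 0.970 | 0.893 | 0.690 | 0.173 | 0.045 |

**Example 4 (Large Groups).** As $\beta\to0$, we have $\delta_*(\beta)=1-\frac\beta2\ln\frac1\beta+O(\beta)$. Hence, the constant in (1) can be improved only slightly when samples greatly outnumber dimensions.

**Example 5 (Small Groups).** As $\beta\to\infty$, we have $\delta_*(\beta)\sim m/n$. Hence, the factor $n/m$ in (1) can essentially be deleted. For a single vector of norm much larger than $\varepsilon$, this saves about $\frac n2\ln n$ nats. Such groups are the starting point of the algorithm of [1].

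## 3 Lower Bound for the Coding Length

From now on, we use the coordinates $X=\sqrt{n/m}\,W/\varepsilon$ and write $Y$ for the reconstruction of $X$. Then

$$L(X)=\tfrac{m+n}{2}\ln\det(I+XX^T),$$

and the distortion constraint is $\|X-Y\|^2\le\delta n$.

### 3.1 The Coding Length as a Volume

We use two standard facts [15]. For real $d>p-1$, a $p\times p$ Wishart matrix $S\sim\mathcal W_p(d)$ with identity scale satisfies

$$\mathbb E\,e^{-\operatorname{tr}(SA)/2}=\det(I+A)^{-d/2}\quad\text{for }A\succeq0. \tag{6}$$

Its eigenvalues $0<\lambda_1<\dots<\lambda_p$ have the density

$$\frac1{J(p,d)}\prod_i\lambda_i^{(d-p-1)/2}e^{-\lambda_i/2}\prod_{i<j}(\lambda_j-\lambda_i), \tag{7}$$

where

$$J(p,d)\doteq(2\pi)^{-p/2}\prod_{i=1}^p\gamma(i)\gamma(d-p+i),\qquad\gamma(t)\doteq2^{t/2}\Gamma(t/2).$$

We set $J(0,d)=1$. Taking $p=n$ and $A=XX^T$ in (6) and integrating gives

$$\int\det(I+XX^T)^{-d/2}dX=(2\pi)^{N/2}\,\mathbb E(\det S)^{-m/2}. \tag{8}$$

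By (7), this is finite exactly when $d>m+n-1$. For $d=m+n$, it equals $(2\pi)^{N/2}J(n,n)/J(n,m+n)=Z_{m,n}$.

Thus, $e^{-L(X)}/Z_{m,n}$ is a probability density. This is the classical matrix Cauchy law [14]. Under this law, the row space of $(I\ \ X)$ is uniform on the Grassmannian of $n$-planes in $\mathbb R^{m+n}$, whose volume is $Z_{m,n}$. Since (8) is finite at $d=m+n-\frac12$, we have $\mathbb EL(X)<\infty$. The differential entropy is therefore $h(X)=\mathbb EL(X)+\ln Z_{m,n}$.

Transposition preserves $L(X)$, so $Z_{m,n}=Z_{n,m}$. Together with the definitions, this gives

$$\Delta_{m,n}(\delta)=\Delta_{n,m}(\beta\delta),\quad\delta_{n,m}=\beta\delta_{m,n},\quad\delta_*(1/\beta)=\beta\delta_*(\beta). \tag{9}$$

### 3.2 Proof of the Lower Bound

We apply the argument of Shannon's lower bound [5], keeping its remainder for use in Section 5. Take a randomized code with distortion factor $\delta$ and finite excess $\Delta$. Let $X$ be matrix Cauchy, and put $\sigma^2=\delta/m$.

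The code is independent of $X$, so Kraft's inequality and data processing give $I(X;Y)\le\mathbb E\ell(X)\le\mathbb EL(X)+\Delta$. Also, $\mathbb E\|X-Y\|^2\le N\sigma^2$. Hence,

$$\begin{aligned}\mathbb E\,\mathrm{KL}\big(P_{X|Y}\,\|\,\mathcal N(Y,\sigma^2I)\big)&=I(X;Y)-h(X)+\frac N2\ln(2\pi\sigma^2)+\frac{\mathbb E\|X-Y\|^2}{2\sigma^2}\\&\le\Delta-\frac N2\ln\frac{\delta_{m,n}}\delta.\end{aligned} \tag{10}$$

The left side is nonnegative, and $\Delta\ge0$ because $L(0)=0$. This proves (4). □

### 3.3 Two Further Limits on Improvement

The coefficient $m+n$ in (1) cannot be replaced by $m+n-1$ at any distortion. To see this, repeat (10) with the density proportional to $\det(I+XX^T)^{-(m+n-1)/2}$ on a ball of radius $R$. By (8), its normalizing constant diverges as $R\to\infty$, so the excess is infinite.

For deterministic codes, the lower bound also holds on most of the Grassmannian. If $X$ is matrix Cauchy and $t>0$, then

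$$\mathbb P\Big\{\ell(X)\le L(X)+\frac N2\ln\frac{\delta_{m,n}}\delta-t\Big\}\le e^{-t}.$$

This follows from the usual Kraft argument (compare [9]). On the event in question, the density of $X$ is at most $e^{-t-\ell(X)}(2\pi e\sigma^2)^{-N/2}$. The matrices sharing one word lie in a ball of volume at most $(2\pi e\sigma^2)^{N/2}$, and we sum over the words. Thus, no achievable length function, whatever its form, can undercut $L_*$ by $t$ on more than a fraction $e^{-t}$ of the Grassmannian.

## 4 Codes That Attain the Bound

By (9), we may assume in this section that $n\le m$. Write $\mathcal B(x,\rho)$ for the closed ball of center $x$ and radius $\rho$.

### 4.1 Covering One Ellipsoid

The product in the following lemma is the known leading term for covering an ellipsoid [12]. The block decomposition of [13, Theorem 12] would lose $O(n\ln N)$ nats in our setting. We lose only $O(\ln N)$ by averaging over the scale of a Gaussian codebook.

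**Lemma 6.** *Let $\mathcal E\subset\mathbb R^N$ be a centered ellipsoid with semi-axes $a_1,\dots,a_N$, and let $\rho>0$. There is a measure $Q_{\mathcal E}$ such that $Q_{\mathcal E}(\mathcal B(x,\rho))\ge1$ for all $x\in\mathcal E$, with total mass at most*

$$6e^5(N+1)^6\prod_i\max(1,a_i/\rho).$$

**Proof.** Scale so that $\rho=1$, work in the principal axes, and put $N_1=N+1$. Let $B$ be diagonal with entries $\max(a_i,1+1/N)$. Then $\det B\le e\prod_i\max(1,a_i)$. Fix $x\in\mathcal E$, so that $\|B^{-1}x\|\le1$.

For $s>0$, let $P_s=\mathcal N(0,s^2(B^2-I))$. Adding independent $\mathcal N(0,s^2I)$ noise to a sample of $P_s$ gives the law $\mathcal N(0,s^2B^2)$. Given that the sum equals $x$, the noise is distributed as $u+sv$, where

$$u=B^{-2}x,\qquad v=(I-B^{-2})^{1/2}\xi,\qquad\xi\sim\mathcal N(0,I).$$

Bayes' formula and $\|B^{-1}x\|\le1$ give

$$P_s(\mathcal B(x,1))\ge\frac1{\det B}\,\mathbb E\Big[\mathbf 1_{\{\|u+sv\|\le1\}}\exp\Big(-\frac{1-\|u+sv\|^2}{2s^2}\Big)\Big]. \tag{11}$$

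Since $N\ge2$, we have $\mathbb P\{\|\xi\|<1\}\le1-e^{-1/2}$ and $\mathbb P\{\|\xi\|>N_1\}\le2/9$. Therefore, with probability at least $1/3$, we have $N_1^{-1/2}\le\|v\|\le N_1$. Also, $\|u\|\le1-1/N_1$. On this event, the ray $u+sv$ leaves the unit ball at some $s_*\in[N_1^{-2},2N_1]$.

For $s\in[s_*-N_1^{-5},s_*]$, we have $0\le1-\|u+sv\|^2\le2N_1^{-4}$ and $s\ge N_1^{-2}/2$. The integrand in (11) is then at least $e^{-4}$. By Fubini's theorem,

$$\int_0^{2N_1}P_s(\mathcal B(x,1))\,ds\ge\frac1{3e^4N_1^5\det B}.$$

Take $Q_{\mathcal E}=3e^4N_1^5\det B\int_0^{2N_1}P_s\,ds$. □

### 4.2 From a Measure to a Prefix Code

We next draw a random codebook and fill the holes that it leaves, following the covering method of Rogers [16].

**Lemma 7.** *Let $0<\rho\le2\sqrt n$. Suppose that a measure $Q$ of finite mass $M$ satisfies $Q(\mathcal B(X,\rho))\ge e^{-L(X)}$ for all $X$. Then there is a deterministic code such that, for all $X$,*

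$$\|X-Y\|\le(1+1/N)\rho,\qquad\ell(X)\le L(X)+\ln M+C\ln N.$$

**Proof.** The gradient $\nabla L=(m+n)(I+XX^T)^{-1}X$ has norm at most $m\sqrt n$. Hence, $L$ changes by at most $2N$ over a distance $\rho$, and by at most $2$ over a distance $\rho/N$.

Let $\mathcal G$ be the cubic grid of spacing $2\rho N^{-3/2}$. Every matrix is within $\rho/N$ of its nearest grid point. Integrating the hypothesis gives $Z_{m,n}\le M(2\rho)^N$. Comparing each grid point with its cube, we obtain

$$\sum_{z\in\mathcal G}e^{-L(z)}\le e^\kappa M,\qquad\kappa\doteq2+\tfrac32N\ln N. \tag{12}$$

For each integer $j\ge0$, draw a Poisson process with intensity

$$\kappa e^j\,\mathbf 1_{\{|j-L(y)|\le2N+1\}}\,Q(dy),$$

and give each of its points the weight $e^{-j}$. The expected total weight is at most $\kappa(4N+3)M$.

For $z\in\mathcal G$ and $j=\lceil L(z)\rceil$, the indicator equals one throughout $\mathcal B(z,\rho)$. The probability that process $j$ has no point in this ball is thus at most $e^{-\kappa}$. If that happens, add $z$ itself with weight $e^{-L(z)}$. By (12), the expected added weight is at most $M$.

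Fix a realization with total weight at most $M'=(\kappa(4N+3)+1)M$. By Kraft's theorem, its points can be given prefix-free words such that a point of weight $w$ has length at most $\ln(2M'/w)$. Each $X$ is within $(1+1/N)\rho$ of a point of weight at least $e^{-L(X)-3}$. Encode $X$ by such a point. □

### 4.3 Averaging over a Random Ellipsoid

Let $S\sim\mathcal W_n(m+n)$, and let $T$ be an independent exponential variable of mean one. Define

$$\mathcal E\doteq\{X:\operatorname{tr}(X^TSX)\le2T\}.$$

By (6), $\mathbb P\{X\in\mathcal E\}=e^{-L(X)}$. The semi-axes of $\mathcal E$ are $\sqrt{2T/\lambda_i}$, each repeated $m$ times.

Suppose that $\delta\le2$, and put $\rho=\sqrt{\delta n}/(1+1/N)$. The measure $Q=\mathbb E\,Q_{\mathcal E}$ satisfies $Q(\mathcal B(X,\rho))\ge e^{-L(X)}$. By Lemma 6, its mass is at most $6e^6(N+1)^6$ times

$$\mathbb E\prod_{i=1}^n\max\Big(1,\frac{2T}{\delta n\lambda_i}\Big)^{m/2}\le\sum_{r=0}^n\mathbb E\prod_{i\le r}\Big(\frac{2T}{\delta n\lambda_i}\Big)^{m/2}.$$

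To bound term $r$, use (7). Replace $\lambda_j-\lambda_i$ by $\lambda_j$ whenever $i\le r<j$, and then drop the constraint $\lambda_r<\lambda_{r+1}$. The integral factors into two integrals of the form (7), with exponents $-\frac12$ and $\frac{m-1}2+r$. Thus, term $r$ is at most

$$U_r\doteq\Big(\frac2{\delta n}\Big)^{mr/2}\Gamma\Big(\frac{mr}2+1\Big)\frac{J(r,r)\,J(n-r,m+n+r)}{J(n,m+n)}.$$

Lemma 7 now gives

$$\Delta_{m,n}(\delta)\le\max_{0\le r\le n}\ln U_r+C\ln N. \tag{13}$$

The two end terms match the lower bound. Indeed, $U_0=1$, and Stirling's formula gives

$$\ln U_n=\frac N2\ln\frac{\delta_{m,n}}\delta+O(\ln N). \tag{14}$$

To estimate the other terms, put $\Lambda(a)=\sum_{j=1}^a\ln\gamma(j)$. Then

$$\begin{aligned}\ln U_r={}&2\Lambda(r)+\Lambda(m+n+r)-\Lambda(m+2r)+\Lambda(n-r)\\&-\Lambda(m+n)+\Lambda(m)-\Lambda(n)+\ln\Gamma\Big(\frac{mr}2+1\Big)+\frac{mr}2\ln\frac2{\delta n}.\end{aligned}$$

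Let $\Phi(a)=\frac{a^2}4(\ln a-\frac32)$, with $\Phi(0)=0$. Stirling's formula gives $\ln\gamma(j)=\Phi(j)-\Phi(j-1)+O(\ln(j+1))$. Replace $\Lambda$ by $\Phi$ and $\ln\Gamma(t+1)$ by $t\ln(t/e)$. When $r$ increases by one, each argument of $\Lambda$ changes by at most two. The replacement errors $\eta_r$ therefore satisfy

$$\eta_0=0,\qquad|\eta_{r+1}-\eta_r|\le C_1\ln m, \tag{15}$$

with an absolute constant $C_1$. Collecting terms yields

$$\ln U_r=\frac{mr}2\big(D(r/m,\beta)-\ln\delta\big)+\eta_r. \tag{16}$$

Here the first term is read as zero for $r=0$, and, with $\psi(t)=t^2\ln t$ and $\psi(0)=0$,

$$D(x,w)\doteq\frac12+\ln\frac xw+\frac{2\psi(x)+\psi(1+w+x)-\psi(1+2x)+\psi(w-x)-\psi(1+w)-\psi(w)}{2x}.$$

Put $f\doteq\ln\delta_*$. Since $D(w,w)=f(w)$, comparing (14) with (16) at $r=n$ proves (3).

### 4.4 Proof of the Upper Bound

The following lemma, proved in Appendix A, controls the intermediate terms.

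**Lemma 8.** *The function $f$ is decreasing and convex on $(0,\infty)$. For $0<x\le\beta\le1$:*

*(i) if $\beta\le1/4$, then $D(x,\beta)\le f(\beta)-0.06\,(1-x/\beta)$;*

*(ii) $D(x,\beta)\le f(\beta)+1.41\ln(\beta/x)$;*

*(iii) if $\beta\ge1/4$, then $D(x,\beta)\le f(1/4)$.*

We first take $\delta\le2$. We repeatedly use the fact that, for fixed $c,c'>0$, the quantity $t(c'\ln m-cm)$ is bounded above uniformly over $m\ge2$ and $0\le t\le m$.

*Case (a).* By (15), $|\eta_r-\frac rn\eta_n|\le2C_1\frac{r(n-r)}n\ln m$. Part (i) and (16) give

$$\ln U_r-\frac rn\ln U_n\le\frac{r(n-r)}n\,(2C_1\ln m-0.03m)\le C.$$

Hence, $\ln U_r\le\ln^+U_n+C$, and (5) follows from (13) and (14).

*Case (b).* Here $f(\beta)-\ln\delta\ge\ln5>1.6$. Part (ii) and $r\ln(n/r)\le n-r$ give

$$\ln U_r-\ln U_n\le(n-r)(C_1\ln m-0.09m)\le C,$$

which again proves (5).

*Case (c).* Put $\bar\beta=\min(\beta,1/4)$. Parts (i) and (iii) give, for all $\delta$,

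$$\ln U_r\le\frac{mr}2\big(f(\bar\beta)-\ln\delta\big)+C_1r\ln m. \tag{17}$$

We have $f(\bar\beta)-f(\beta)\le f(1/4)-f(1)<0.52<\ln1.7-0.01$. In case (c), it follows that $\ln U_r\le r(C_1\ln m-0.005m)\le C$. Thus, $\Delta_{m,n}(\delta)\le C\ln N$. This applies at $\delta=2$, and the same code serves for all $\delta>2$.

*The case $\delta\ge1$.* It suffices to take $\delta=1$. If $\beta\ge1/4$, then (17) gives $\ln U_r\le C$. If $\beta<1/4$, then $f(\beta)\le\frac\beta2\ln\beta$ gives

$$\ln U_r\le r\Big(C_1\ln m-\frac n4\ln\frac mn\Big).$$

Let $n_0=\lceil8C_1\rceil$. Since $t\ln(m/t)$ increases for $t\le m/4$, the right side is nonpositive when $n\ge n_0$ and $m\ge n_0^2$. Otherwise, $r\le n_0^2$, and it is $O(\ln m)$. This completes the proof of Theorem 1. □

For use in Section 6, we record a consequence of (13) and (17). For all $n\le m$ and $\delta>0$,

$$\Delta_{m,n}(\delta)\le\frac N2\ln^+\frac{\delta_*(\min(\beta,1/4))}\delta+Cn\ln N. \tag{18}$$

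## 5 Nearly Square Data Matrices

By (10), a code that attains the lower bound makes its error close to white Gaussian noise, independent of the reconstruction. We show that a nearly square Cauchy matrix cannot contain that much independent noise.

### 5.1 Three Known Results

Talagrand's inequality [17] states that any law $P$ can be coupled with $\mathcal N(y,\sigma^2I)$ so that the mean squared distance is at most $2\sigma^2\,\mathrm{KL}(P\,\|\,\mathcal N(y,\sigma^2I))$.

For the other two results, let $G\in\mathbb R^{n\times m}$ have independent standard Gaussian entries, and let $n\to\infty$ with $n/m\to\beta\in(0,1]$. The *spectral law* of a symmetric matrix is the empirical distribution of its eigenvalues. For a limit law $F$, write $g(s)=\int(\lambda+s)^{-1}dF(\lambda)$, $s>0$.

- (Silverstein [18].) Suppose that $\Sigma\succeq0$ is independent of $G$ and its spectral law converges almost surely to a probability law $\nu$. Then the spectral law of $\Sigma^{1/2}GG^T\Sigma^{1/2}/m$ converges almost surely to a law satisfying

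$$g=\int\frac{d\nu(\tau)}{\tau(1-\beta+\beta sg)+s}. \tag{19}$$

- (Dozier and Silverstein [19].) Suppose that $Y$ is deterministic and the spectral law of $YY^T$ converges to a probability law $H$. Put $X'=Y+\sqrt{\delta/m}\,G$. Then the spectral law of $X'X'^T$ converges almost surely to a law satisfying

$$g=\int\frac{dH(\tau)}{\tau/b+bs+\delta(1-\beta)},\qquad b\doteq1+\delta\beta g. \tag{20}$$

These equations are usually stated in the upper half-plane. They extend to the point $-s$ by continuity, since the denominators there are positive and bounded away from zero.

### 5.2 Proof of Theorem 2

Suppose that the theorem fails. By (9), we obtain a sequence of codes with $n\to\infty$, with $n/m$ tending to some $\beta\in[3/7,1]$, with distortion factors tending to $\delta\doteq\delta_*(\beta)$, and with excess $o(N)$.

The product $\beta\delta_*(\beta)=\delta_*(1/\beta)$ increases with $\beta$. Also, $f(3/7)>-0.531$ and $\ln(12/7)>0.538$. Therefore,

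$$4\beta\delta>1. \tag{21}$$

*Step 1: The spectrum of the source.* Let $X$ be matrix Cauchy. Reweighting $\mathcal W_n(m+n)$ by $(\det S)^{-m/2}$ gives $\mathcal W_n(n)$. Thus, (6) shows that $X$ has the law of $S_0^{-1/2}G$, where $S_0\sim\mathcal W_n(n)$ is independent of $G$.

The spectral law of $\Sigma=mS_0^{-1}$ converges to the law of $1/(\beta\zeta)$, where $\zeta$ has the Marchenko–Pastur law of ratio one. For that law, $y=\mathbb E[v/(\zeta+v)]$ satisfies $y^2=v(1-y)$ for every $v>0$.

Let $F$ be the limiting spectral law of $XX^T$, and put $y=1-sg(s)\in(0,1)$. Equation (19) says that $y=\mathbb E[v/(\zeta+v)]$ with $v=(1-\beta y)/(\beta s)$. Hence,

$$\beta sy^2=(1-y)(1-\beta y). \tag{22}$$

*Step 2: Separating the noise.* By (3), the right side of (10) is $o(N)$. Apply Talagrand's inequality conditionally on $Y$. Since the distortion factors tend to $\delta$, we obtain a coupling with

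$$X'=Y+\sqrt{\delta/m}\,G',\qquad\mathbb E\|X-X'\|^2=o(n),$$

where $G'$ is standard Gaussian and independent of $Y$. The vector of ordered singular values is 1-Lipschitz in the Frobenius norm. Therefore, the spectral law of $X'X'^T$ also tends to $F$ in probability.

By averaging, we can fix one value of $Y$ at each size so that this convergence still holds. The operator norm of $G'/\sqrt m$ is bounded in probability, so the spectral laws of these matrices $YY^T$ are tight. Along a subsequence, they converge to a probability law $H$ on $[0,\infty)$. The transform $g$ of $F$ then satisfies (20).

*Step 3: No such $H$ exists.* For $\omega>0$, put

$$u(\omega)=\int\frac\tau{\tau+\omega}\,dH(\tau)\in[0,1).$$

Take $\omega=b\,(bs+\delta(1-\beta))=b\,(s+\delta(1-\beta y))$. Then (20) reads $1-u=\omega g/b$. Using $g=(1-y)/s$ and (22), we get

$$u=y-\beta\delta y^2,\qquad1-\beta u=b(1-\beta y),\qquad(1-u)(1-\beta u)=\beta\omega y^2.$$

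Consequently,

$$u(\omega)=\varphi(\omega)-\beta\delta\,\varphi(\omega)^2,\qquad\varphi(\omega)\doteq\sqrt{\frac{(1-u(\omega))(1-\beta u(\omega))}{\beta\omega}}. \tag{23}$$

As $s$ varies, $\omega$ covers a half-line. Both $u$ and $\varphi$ are real analytic on $(0,\infty)$, so (23) holds for every $\omega>0$.

Maximizing the quadratic in (23) gives $u\le1/(4\beta\delta)$, which is less than one by (21). Hence, $\varphi(\omega)\to\infty$ as $\omega\to0$. But then (23) makes $u$ negative, a contradiction. □

## 6 Coding Length of Segmented Data

**Proof of Theorem 3.** Since $L_k^s\le L$, the lower bound follows from (3) and (4).

For the upper bound, we claim that every group size $m'\le m$ satisfies

$$\Delta_{m',n}(\delta)\le\frac{m'n}2\ln^+\frac{\delta_*(\beta)}\delta+C\min(m',n)\ln N. \tag{24}$$

Put $\beta'=n/m'\ge\beta$. By (18) and (9), this inequality holds with $\delta_*(\beta)$ replaced by

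- $\delta_*(\min(\beta',1/4))$, if $\beta'\le1$;
- $\delta_*(1/4)/\beta'$, if $1<\beta'<4$;
- $\delta_*(\beta')$, if $\beta'\ge4$.

In the first two cases, the hypothesis forces $\beta\le1/4$. In all three, the listed value is therefore at most $\delta_*(\beta)$.

The case $m'=n=1$, which Section 4 excludes, follows by rounding to a grid of spacing $t=\min(1,\sqrt\delta)$. The sum of $e^{-L(z)}=(1+z^2)^{-1}$ over this grid is $O(1/t)$, and here $\delta_*(\beta)\ge\delta_*(1/4)$. This proves (24).

Given $W$, choose a partition attaining $L_k^s(W)$. Encode the number of groups and their sizes in $O(k\ln N)$ nats. Next, encode the memberships, for which there are $m!/\prod_im_i!\le\prod_i(m/m_i)^{m_i}$ possibilities. Finally, encode each group by (24). The squared errors add up to at most $\delta m\varepsilon^2$. Both $k$ and $\sum_i\min(m_i,n)$ are at most $\min(m,kn)$, which gives the stated length. □

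## 7 Conclusions and Discussions

The coding length of [1] is the negative logarithm of the volume density of a Grassmannian. For matrices of aspect ratio at least four, the total volume determines the best distortion attainable with that length, up to a logarithmic overhead. The original constant is nearly optimal for large groups and is too large by a factor of about $n/m$ for small ones.

For aspect ratios below four, we have located the optimal factor only between $\delta_*$ and $1.7\,\delta_*$. It is strictly larger than $\delta_*$ for ratios up to $7/3$, and we do not know where in $(7/3,4]$ equality begins. Our codes are not computationally efficient. It also remains to be seen whether replacing $L$ by $L_*$ improves segmentation in practice.

## Appendix A: Proof of Lemma 8

Differentiation gives

$$f'(w)=-\frac12\ln\Big(1+\frac1w\Big)-\frac12\int_0^1\frac{t\,dt}{1+tw}.$$

This is negative and increasing, so $f$ is decreasing and convex. We will use the values $f(1/4)=-0.3706\ldots$, $f(1/2)=-0.5855\ldots$, and $f(1)=-0.8862\ldots$.

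Since $\psi''(t)=2\ln t+3$, we have, for $w>x$,

$$\partial_wD(x,w)=A(x,w)-\frac1w,\qquad A(x,w)\doteq\int_0^1\ln\frac{1+w+tx}{w-tx}\,dt.$$

The integrand is increasing and convex in $x\in[0,w]$, and hence so is $A$. At the endpoints, $A(0,w)=\ln(1+1/w)$ and $A(w,w)=K(w)/w$, where

$$K(w)\doteq(1+2w)\ln(1+2w)-(1+w)\ln(1+w)-w\ln w.$$

*Parts (i) and (ii).* The monotonicity of $A$ gives $\partial_w(D(x,w)-f(w))\le p(w)/w$, where

$$p(w)\doteq K(w)-1-wf'(w)=(1+2w)\ln(1+2w)-2w\ln w-1+f(w).$$

This function increases, because

$$p'(w)=2\ln(2+1/w)+f'(w)\ge\tfrac32\ln2-\tfrac14>0.$$

Also, $p(1/4)=-0.0692\ldots$ and $p(1)=1.4095\ldots$. Integrate from $w=x$, where $D(x,x)=f(x)$, to $w=\beta$. This proves (ii). It also proves (i), since $\ln(\beta/x)\ge1-x/\beta$.

*Part (iii).* For $w\le1$, we have $wA(0,w)\le\ln2<0.7$. The function $K$ is concave, since $K''(w)=-1/[w(1+w)(1+2w)]$. Its tangent at $1/2$ gives

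$$K(w)\le\ln\tfrac43+w\ln\tfrac{16}3\le0.3+1.7w.$$

By the convexity of $A$, for $x<w\le1$,

$$w\,\partial_wD\le0.7\Big(1-\frac xw\Big)+\frac xw(0.3+1.7w)-1=1.7x-0.3-\frac{0.4x}w.$$

Put $w_0=\max(x,1/4)$. Then $D(x,w_0)\le f(w_0)\le f(1/4)$, where we use (i) if $x<1/4$. The right side of the last display increases with $w$, so it can change sign only from negative to positive. Therefore, for $\beta\in[w_0,1]$,

$$D(x,\beta)\le f(w_0)+\max(0,q(x)),\qquad q(x)\doteq\int_{w_0}^1\Big(1.7x-0.3-\frac{0.4x}w\Big)\frac{dw}w.$$

If $x\le1/4$, then $q(x)=(1.7x-0.3)\ln4-1.2x<0$, and (iii) follows.

If $x\ge1/4$, it remains to show that $f(x)+q(x)\le f(1/4)$. Here

$$q(x)=(1.7x-0.3)\ln(1/x)-0.4(1-x),$$

which is concave. We have

$$q(0.4)=0.1081\ldots,\quad q'(0.4)=1.0076\ldots,\quad q(0.5)=0.1812\ldots,\quad q'(0.5)=0.4783\ldots.$$

The two tangents give $q(x)\le x-0.29$ on $[\frac14,\frac12]$ and $q(x)\le x/2-0.06$ on $[\frac12,1]$. The sum of $f$ and a linear function is convex, so it suffices to check the endpoints. The four values are

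$$f(\tfrac14)-0.04,\qquad f(\tfrac12)+0.21,\qquad f(\tfrac12)+0.19,\qquad f(1)+0.44,$$

and each is less than $f(1/4)$. □
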